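# Recovering Bayes Nets of Noisy-OR and Noisy-AND Gates from Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of binary variables over many units need not satisfy the conditional independence relations of the units. Danks and Glymour (2001) argued from noisy-AND gates that structure inferred from such sums should be distrusted. We ask whether the sums nevertheless determine the network. For Bayes nets of noisy-OR and noisy-AND gates with no hidden variables, we prove that:

(1) given the graph and the gate types, the means and the covariances along edges determine all parameters;

(2) for almost all parameters, every such network with the same means and covariances, and with no more edges, is Markov equivalent to the true one;

(3) under the same conditions, the exact parents and the gate type are determined at every variable whose parents fail to screen it off, in partial correlation, from its nondescendants; and

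(4) for almost all parameters, the features in (2) and (3) can be learned from sums over $N$ independent units, with a sample size that does not depend on $N$.

Property (2) fails if the competing network may have unrestricted probability tables.

## 1 INTRODUCTION

A linear causal model can be learned from aggregated data because it can be learned from its covariances, which summation over independent units merely rescales. Danks and Glymour (2001) examined how much of the linear theory carries over to noisy-OR and noisy-AND gates. Their negative findings concern variables joined by several treks: correlations are no longer sums over treks, and conditioning on the summed parents of a variable need not screen off its summed ancestors.

Later work has reinforced that warning. Chu, *et al.* (2003) developed it for gene expression measurements. Fan, *et al.* (2024) and Luo, *et al.* (2026) give conditions under which aggregation preserves conditional independence or functional form, and their positive results rest on some form of linearity. Higher joint moments of the units can be estimated from cumulants of the sums (see arXiv:2612.47709), but that information fades as the number of units grows (section 4.1).

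The identification results we know for noisy gates use more than pairwise observational data. Hyttinen, *et al.* (2011) use experiments. Halpern and Sontag (2013) use third moments in two-layer networks with hidden causes. Janzing, *et al.* (2009) orient OR gates from the full joint distribution.

We show that means and covariances generically suffice, on any graph, to recover the Markov equivalence class as that of the sparsest fitting network. The sparsity criterion is the one used for linear models by Raskutti and Uhler (2018). Moreover, the partial correlations that aggregation fails to remove can orient edges that conditional independence among the units would leave undirected.

We have no explicit formula for the constraints that a noisy gate places on covariances, so the proof uses a symmetry instead. One-sided noise added to a childless variable is absorbed by its gate. Any graph with the same constraints must absorb that noise too, and this restricts its edges.

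## 2 GENERAL RESULTS

All variables take values in $\{0,1\}$, and all distributions are strictly positive. The *moments* $\mu(P)$ of a distribution $P$ are its means and pairwise covariances. A *trek* is a path without colliders, and a *sink* is a childless vertex. A vertex counts among its own ancestors and descendants. $G[S]$ is the subgraph induced by $S$. Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).

We use the three-variable lemma of Danks and Glymour: if $X_u \perp X_c \mid X_z$, then

$$\mathrm{Cov}(X_u,X_c)\,\mathrm{Var}(X_z)=\mathrm{Cov}(X_u,X_z)\,\mathrm{Cov}(X_z,X_c). \tag{2.1}$$

### 2.1 TILTED MEANS

Let $R$ be a distribution on $\{0,1\}^T$ with mean $m$ and covariance matrix $\Sigma$, and let $A\subseteq T$. The *tilt* of $R$ by $\eta\in\mathbb R^A$ is the distribution proportional to $e^{\eta\cdot x_A}R(x)$. The map from $\eta$ to the tilted mean of $X_A$ is an analytic diffeomorphism onto $(0,1)^A$ (Brown, 1986, Theorem 3.6). Write $F(R,A)$ for the set of tilted means of the whole vector $X_T$.

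**Lemma 2.1.1:** $F=F(R,A)$ is an analytic manifold of dimension $|A|$, with these properties.

(a) If an analytic map from a connected open set into $(0,1)^T$ sends some nonempty open subset into $F$, then its whole image lies in $F$.

(b) Coordinate $u$ has supremum 1 on $F$ if and only if $u\in A$.

(c) Suppose $\lambda-m$ is tangent to $F$ at every $\lambda$ in a nonempty open part of $F$. Then $F$ is open in $m+\mathrm{span}\{\Sigma_{\cdot a}:a\in A\}$, and every $E[X_u\mid X_A]$ is affine in $X_A$.

**Proof:** $F$ is the graph of an analytic function $g$ on $(0,1)^A$, so (a) is the identity theorem.

For (b), the coordinates in $A$ fill $(0,1)^A$. For $u\notin A$, tilting does not change the finitely many numbers $R(X_u=1\mid X_A)<1$.

In (c), tangency says that $Dg(\lambda_A)(\lambda_A-m_A)=g(\lambda_A)-g(m_A)$. This extends analytically to $(0,1)^A$, and comparing Taylor series at $m_A$ shows that $g$ is affine. The tangent space at $m$ is spanned by the columns $\Sigma_{\cdot a}$. Letting the tilt concentrate on $X_A=x_A$ gives $E[X_u\mid X_A=x_A]=g_u(x_A)$ for $u\notin A$. ∎

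### 2.2 TIES

A *tie* for a set $A$ of vertices in a DAG is one of the following:

(i) a path between distinct $a,b\in A$ with at least one interior vertex, no interior vertex in $A$, and at most one collider; or

(ii) a path $u\to a\leftarrow b$ with $a,b\in A$ and $u\notin A$.

We call $a$ and $b$ the *anchors* of the tie. A vertex $v$ is *tied* if its parent set $\mathrm{pa}(v)$ has a tie consisting of nondescendants of $v$. For example, $v$ is tied in the diamond $u\to a\to v$, $u\to b\to v$.

**Lemma 2.2.1:** If $A$ has no tie, then in every Bayes net on the DAG, every $E[X_u\mid X_A]$ depends on at most one member of $A$. In particular it is affine.

**Proof:** For $u\notin A$, let $J(u)$ be the set of $a\in A$ joined to $u$ by a trek containing no other member of $A$. If $J(u)$ had two members, we could follow the trek from one until it first meets the trek from the other, and obtain a tie of kind (i). So $|J(u)|\le1$.

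Let $U_a$ be the set of vertices outside $A$ with a directed path to $a$ that avoids the rest of $A$. These sets partition $\mathrm{An}(A)\setminus A$, where $\mathrm{An}(A)$ is the set of ancestors of $A$. Since $|J|\le 1$, a vertex of $U_a$ has all its parents in $U_a$, and its children within $\mathrm{An}(A)$ lie in $U_a\cup\{a\}$. If $U_a\neq\emptyset$, then all parents of $a$ lie in $U_a$, because there is no tie of kind (ii). The factorization over $\mathrm{An}(A)$ therefore gives $X_{U_a}\perp X_A\mid X_a$.

Finally, let $u\notin\mathrm{An}(A)$. Then $X_u$ is generated, with independent randomness, from those vertices of $\mathrm{An}(A)$ that reach $u$ by a directed path otherwise outside $\mathrm{An}(A)$. Any such vertex in $U_a\cup\{a\}$ puts $a$ in $J(u)$. So there are no such vertices, or they all lie in one set $U_a\cup\{a\}$. ∎

## 3 NETWORKS OF NOISY-OR AND NOISY-AND GATES

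A *gated DAG* $G$ is a DAG on a vertex set $V$, together with a *type* $s_v\in\{0,1\}$ for each vertex. A *network* on $G$ is a Bayes net in which

$$P(X_v=s_v\mid X_{\mathrm{pa}(v)})=\exp\Big(\theta_v+\sum_{u\in \mathrm{pa}(v)}\theta_{uv}X_u\Big)<1 .$$

We call the $\theta_{uv}$ *slopes*. The parameter set $\Theta_G$ is open and convex, and its dimension $d(G)$ is the number of vertices plus the number of edges.

With all parameters negative, type 0 is the leaky noisy-OR gate and type 1 is the noisy-AND gate of Danks and Glymour. These networks form an open subset of $\Theta_G$, so our statements about almost all parameters apply to them. Allowing both signs also admits negated inputs and enlarges the class of competitors. A gate with at most one parent can be any positive table, whatever its type.

Write $\mu_G(\theta)$ for the moments of the network with parameter $\theta$, and put $M_G=\mu_G(\Theta_G)$.

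### 3.1 PARAMETERS

The first result replaces the trek rule: the means and the correlations along edges still determine all other correlations. Its proof is the familiar moment-matching argument for exponential families, a relative of Chow's (1961) theorem on threshold functions.

**Theorem 3.1.1:** The map from $\theta\in\Theta_G$ to the means and the covariances along edges is an analytic diffeomorphism onto an open set. Hence $M_G$ is an analytic manifold of dimension $d(G)$, and it is open in moment space if $G$ is complete.

**Proof:** Proceed in topological order, so that the distribution of the predecessors of $v$ is already known. The mean of $X_v$ and its covariances with its parents are equivalent to the pair $P(X_v=s_v)$ and $E[X_{\mathrm{pa}(v)}\mid X_v=s_v]$. The second is the mean of the parents tilted by the slopes of $v$, so it determines those slopes. The first then determines $\theta_v$. The map is thus injective, and its Jacobian is block triangular with invertible diagonal blocks. ∎

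**Lemma 3.1.1:** If $A$ has a tie in a gated DAG, then the tie contains a vertex $u\notin A$ such that $E[X_u\mid X_A]$ is not affine for almost all parameters.

**Proof:** Affineness is the vanishing of analytic functions of $\theta$, so one example suffices. Make the slopes on the tie nonzero and all others zero. By (2.1), any two variables on a collider-free part of the tie are then correlated.

Suppose the tie is of kind (i) with collider $u$. Then $P(X_u=s_u\mid X_A)=\alpha(X_a)\beta(X_b)$ with both factors nonconstant, and this is not affine.

Otherwise let $u$ be any vertex of the tie other than the anchors. The function $g=E[X_u\mid X_a,X_b]$ depends on both arguments. On a trek, this holds because the odds of $X_u$ are a product of a nonconstant function of $X_a$ and a nonconstant function of $X_b$. For $u\to a\leftarrow b$, it holds because $P(X_a\ne s_a\mid X_u,X_b)$ depends on $X_u$ and does not factor.

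Tilting $X_u$ alone gives another network supported on the tie: a Markov chain remains a Markov chain, and in kind (ii) $u$ has no parent on the tie. The tilt replaces $g$ by $\kappa g/(1-g+\kappa g)$, where $\kappa>0$ is arbitrary. If all these functions were affine, then so would be $g$ and the derivative $g-g^2$ at $\kappa=1$. But the square of an affine function that depends on both arguments has a nonzero $X_aX_b$ term. ∎

Ties mark exactly where screening off fails in partial correlation. Let $A=\mathrm{pa}(v)$, and let $u\notin A$ be a nondescendant of $v$. The partial covariance of $X_v$ and $X_u$ given $X_A$ is $\pm E[fr]$, where $f(X_A)$ is the gate of $v$ and $r(X_A)$ is the residual of $E[X_u\mid X_A]$ after linear regression. Gates span all functions of $X_A$. Applying Lemmas 2.2.1 and 3.1.1 to the nondescendants of $v$, we find that some such partial correlation is generically nonzero if and only if $v$ is tied.

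### 3.2 STRUCTURE

**Theorem 3.2.1:** For every gated DAG $G$ and almost every $\theta\in\Theta_G$, the following holds. If $H$ is a gated DAG on $V$ with at most as many edges as $G$, and some network on $H$ has moments $\mu_G(\theta)$, then $H$ is Markov equivalent to $G$.

**Theorem 3.2.2:** Under the same conditions, every tied vertex of $G$ has the same parents and the same type in $H$ as in $G$.

**Corollary 3.2.1:** If in addition every vertex of $G$ with two or more parents is tied, then the two networks have the same joint distribution.

The corollary covers the diamond. For another example, let $a\to b$, and let $x$ and $y$ each have parents $a,b$. Ten DAGs are Markov equivalent to this one. Both $x$ and $y$ are tied, so the moments leave only the direction of the edge between $a$ and $b$ undetermined.

The proofs use the following facts (Bochnak, *et al.*, 1998, chapters 2 and 3).

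- Polynomial images of semialgebraic sets are semialgebraic.
- A nonempty semialgebraic set $M$ has the dimension of its Zariski closure and contains a manifold of that dimension. The frontier $\overline M\setminus M$ has smaller dimension.
- Outside a proper subvariety, an irreducible real variety is a manifold of full dimension, on which a given polynomial map has constant rank. That rank is the dimension of the Zariski closure of the image.

Let $Z_G$ be the real Zariski closure of $M_G$. Since $\mu_G$ is polynomial in the exponentials of the parameters, $M_G$ is semialgebraic and $Z_G$ is irreducible of dimension $d(G)$. Every nonempty open part of $M_G$ is Zariski dense in $Z_G$.

Say that $G$ and $H$ *overlap* if some nonempty set is open in both $M_G$ and $M_H$. In that case $Z_G=Z_H$.

**Lemma 3.2.1:** For almost every $\theta\in\Theta_G$, every $H$ with $d(H)\le d(G)$ and $\mu_G(\theta)\in\overline{M_H}$ overlaps $G$.

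**Proof:** If $M_G\cap\overline{M_H}$ has dimension less than $d(G)$, its preimage in $\Theta_G$ is null. Otherwise $M_G\cap M_H$ has dimension $d(G)$, since the frontier of $M_H$ has smaller dimension. Then $d(H)=d(G)$, and a manifold of that dimension in the intersection is open in both sets. There are only finitely many $H$. ∎

It therefore suffices to prove the conclusions of both theorems for overlapping $G$ and $H$. We do so in the next three subsections.

### 3.3 ABSORBING NOISE

Fix a vertex $z$ and a value $s$. As coordinates on moment space we may use

$$q=P(X_z=s),\qquad \lambda=E[X_{V-z}\mid X_z=s],\qquad w=\text{the moments of }X_{V-z}.$$

Suppose that with probability $1-t$, independently of everything else, we overwrite $X_z$ by $1-s$. The effect on the moments is

$$D_t(q,\lambda,w)=(tq,\lambda,w).$$

In terms of means and covariances, $D_t$ is polynomial in $t$ and the moments, so it is defined for all real $t$.

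Say that $H$ *absorbs* $(z,s)$ if $D_tZ_H\subseteq Z_H$ for all $t$. This depends only on $Z_H$. If $z$ is a sink, then $H$ absorbs $(z,s_z)$, because for $0<t\le1$ the noise just adds $\log t$ to $\theta_z$. The analogous fact about measurement error in linear models appears in Zhang, *et al.* (2017). Condition (c) below is part of the criterion for removable variables in Mokhtarian, *et al.* (2021).

**Lemma 3.3.1:** Suppose $H$ absorbs $(z,s)$. Then:

(a) for every $p\in M_H$, we have $D_tp\in M_H$ for $t$ near 1;

(b) every induced subgraph containing $z$ absorbs $(z,s)$;

(c) every child of $z$ is adjacent to every other neighbor of $z$; and

(d) for a nonempty open set of networks on $H$, the moments of $X_{V-z}$ lie in $M_{H[V-z]}$.

**Proof:** Fix a complete gated DAG $K$ that contains $H$ and has the same types.

(a) Nonsingular points of $Z_H$ are dense in $M_H$, and near them $M_H$ and $Z_H$ coincide. So the vector field $\frac{d}{dt}D_tp\,|_{t=1}$ is tangent to $M_H$ on a dense set, and by continuity everywhere. Its flow therefore stays in $M_H$ for a short time.

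(b) Let $z\in W$ and $p\in M_{H[W]}$. Since $M_{K[W]}$ is open, $D_tp$ is realized by a network on $K[W]$ for $t$ near 1. Extend both networks by independent fair coins outside $W$. By (a), the moments of the second extension lie in $M_H$. By Theorem 3.1.1 for $K$, its slopes vanish off $H$. So $D_tp\in M_{H[W]}$ for $t$ near 1, and absorption follows because $D_t$ is polynomial.

(c) Suppose a child $c$ and a neighbor $u$ are not adjacent. Then (2.1) holds throughout $Z_{H[\{u,z,c\}]}$, and we may choose a point at which both sides are nonzero. The map $D_t$ multiplies the right side by $t^2$ and the left side by $t(1-tq)/(1-q)$. These factors differ for $0<t<1$, contradicting (b).

(d) We extend the parameterization of $K$ to $q=0$. Write the gate of $z$ as $P(X_z=s\mid x)=\tau h$, where $x$ lists its parents in $K$ and

$$h=e^{\eta\cdot x}\quad\text{if } s=s_z,\qquad h=\frac{1-e^{-\tau(1+\eta\cdot x)}}{\tau}\quad\text{if } s\ne s_z .$$

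For small $\tau>0$ and small $\eta$ this is a change of parameters, and $\eta_u=0$ exactly when $\theta_{uz}=0$. In both cases $h$ is analytic at $(\tau,\eta)=0$, where $h=1$ and $\partial h/\partial\eta_u=x_u$.

Rewrite the gate of each child $c$ in terms of $Y=1\{X_z=s\}$, with slope $\beta_c$. The remaining parameters $\omega$ describe a network on $K[V-z]$. Let $\xi_0$ be the point at which $\tau,\eta,\beta$ vanish and $\omega$ describes independent fair coins.

Every configuration with $Y=1$ has a factor $\tau$ in its probability, and this factor cancels in $\lambda$. So $\Psi(\tau,\omega,\eta,\beta)=(q,\lambda,w)$ is analytic near $\xi_0$. Its Jacobian at $\xi_0$ is block triangular and invertible, for three reasons.

- $q$ equals $\tau$ times a function whose value at $\xi_0$ is 1.
- When $\tau=0$ we have $w=\mu_{K[V-z]}(\omega)$, which has an invertible Jacobian and does not involve $\eta$ or $\beta$.
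- At $\xi_0$, the matrix $\partial\lambda/\partial(\eta,\beta)$ is diagonal, with entries $1/4$ for parents and $\pm1/2$ for children.

Hence $\Psi$ has an analytic inverse on a small box around $\Psi(\xi_0)$, on which $q$ and $\tau$ have the same sign.

The points in the preimage of the box with $\tau>0$ and no slopes off $H$ form a nonempty open set of networks on $H$. Take one, with moments $(q,\lambda,w)$. By (a) and Theorem 3.1.1, the slopes of $\Psi^{-1}(tq,\lambda,w)$ off $H$ vanish for $t$ near 1. They are analytic in $t\in[0,1]$, so they vanish at $t=0$. There $\tau=0$, and thus $w\in M_{H[V-z]}$. ∎

### 3.4 ADJACENCIES AND COLLIDERS

Assume that $G$ and $H$ overlap. Define the *peeled* sets recursively: $V$ is peeled, and if $S$ is peeled and $z$ is a sink of either $G[S]$ or $H[S]$, then $S-z$ is peeled. Every set that is ancestral in $G$, or in $H$, is peeled. Let $\pi_S$ be the projection onto the moments of $X_S$.

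**Lemma 3.4.1:** Let $S$ be peeled.

(a) $Z_{G[S]}=Z_{H[S]}$, and this variety $Z_S$ is the Zariski closure of both $\pi_SM_G$ and $\pi_SM_H$. In particular, $G[S]$ and $H[S]$ have equally many edges.

(b) Ancestor relations among vertices of $S$ are the same in $G[S]$ as in $G$, and the same in $H[S]$ as in $H$.

**Proof:** Both claims hold for $V$. Suppose they hold for $S$, and let $z$ be a sink of either subgraph. That subgraph absorbs some $(z,s)$, so both do.

By Lemma 3.3.1(d), $\pi_{S-z}$ maps a Zariski dense part of $Z_S$ into $Z_{H[S-z]}$, and hence maps all of $Z_S$ there. The image contains $M_{H[S-z]}$, since $z$ can be made independent of the rest. The same holds for $G$, which gives (a).

By Lemma 3.3.1(c) and acyclicity, $u\to z\to c$ implies $u\to c$ in either subgraph. This gives (b). ∎

**Lemma 3.4.2:** Let $S$ be peeled, and let $v$ be a sink of both $G[S]$ and $H[S]$. Then $v$ has the same parent set $A$ in the two subgraphs. If its types differ, then for a nonempty open set of networks on $G$, all $E[X_u\mid X_A]$ with $u\in S-v$ are affine.

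**Proof:** Put $T=S-v$, and let $A$ and $A'$ be the two parent sets. By Lemma 3.4.1(a), both have size $k=\dim Z_S-\dim Z_T-1$.

*Step 1: the moments obtained by varying the gate of $v$.* Use the coordinates $(q,\lambda,w)$ on $S$ belonging to $v$ and its type in $G$. For a network $P$ on $G$, with marginal $P_T$, let

$$C(P)=\{(q,\lambda,\mu(P_T)) : 0<q<1,\ \lambda\in F(P_T,A)\}.$$

This is a manifold of dimension $k+1$. We claim that $\pi_S\mu(P)\in C(P)\subseteq Z_S$. The claim needs proof because $v$ may have parents outside $S$.

By Lemma 3.4.1(b), $T$ contains no descendant of $v$ in $G$. So varying the gate of $v$ leaves $P_T$ fixed. It gives $\lambda=\psi(\eta)$, where $\eta$ lists all slopes of $v$ in $G$ and $\psi(\eta)$ is the mean of $X_T$ under the tilt by $\eta$. Every $\eta$ is admissible when $\theta_v$ is sufficiently negative.

The rank of $\pi_S\circ\mu_G$ is at most $\dim Z_S$. On a dense set of parameters, the rank of $\pi_T\circ\mu_G$ is $\dim Z_T$, and this map does not involve the gate of $v$. So $(\theta_v,\eta)\mapsto(q,\lambda)$ has rank at most $k+1$ there. Since $\theta_v$ changes $q$ but not $\lambda$, the map $\psi$ has rank at most $k$. By continuity this bound holds for all parameters.

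Restricted to slopes supported on $A$, the map $\psi$ has rank $k$ and image $F(P_T,A)$. By the constant rank theorem, $\psi$ maps a whole neighborhood of 0 into $F(P_T,A)$. By Lemma 2.1.1(a), its entire image is $F(P_T,A)$. Thus $\pi_S\mu(P)\in C(P)$. Each $\lambda$ in the image is attained for all small $q$, so $C(P)\subseteq Z_S$ by polynomial dependence on $q$.

The same argument applies to a network $Q$ on $H$, with $A'$ and the type of $v$ in $H$.

*Step 2: comparison.* Outside a proper subvariety of $Z_S$, the fibers of $\pi_T$ on $Z_S$ are manifolds of dimension $k+1$. By overlap and Lemma 3.4.1(a), there is a nonempty open set of networks $P$ on $G$ such that $p=\pi_S\mu(P)$ avoids that subvariety and $\mu(P)=\mu(Q)$ for some network $Q$ on $H$. Then $C(P)$ and $C(Q)$ are both neighborhoods of $p$ in its fiber, so they coincide near $p$. Put $F=F(P_T,A)$ and $F'=F(Q_T,A')$.

If the types agree, then $F$ and $F'$ share an open part. Lemma 2.1.1(a) gives $F=F'$, and Lemma 2.1.1(b) gives $A=A'$.

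Suppose the types differ. Let $m$ and $\Sigma$ be the common mean and covariance matrix of $X_T$. The conditional mean $\lambda'$ used for $H$ is related to $\lambda$ by

$$q(\lambda-m)=-(1-q)(\lambda'-m).$$

Holding $\lambda'$ fixed and varying $q$ shows that $\lambda-m$ is tangent to $F$ on an open part of $F$. The symmetric statement holds for $F'$, so Lemma 2.1.1(c) applies to both. This gives the affineness claim. The displayed relation then shows that the columns of $\Sigma$ indexed by $A$ and by $A'$ span the same space. Since $\Sigma$ is invertible, $A=A'$. ∎

**Proof of Theorem 3.2.1:** We show by induction on $|S|$ that $G[S]$ and $H[S]$ have the same adjacencies for every peeled $S$.

Suppose there are distinct vertices $v$ and $z$, each a sink of at least one of the subgraphs. The induction hypothesis for $S-v$ and $S-z$ settles every pair except $\{v,z\}$, and equality of the edge counts settles that pair. Otherwise a single vertex $v$ is the only sink of both. Then the induction hypothesis for $S-v$ and Lemma 3.4.2 settle all pairs.

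Now let $a\to c\leftarrow b$ be an unshielded collider in $G$, and let $S$ be the set of ancestors of $c$ in $G$. This set is peeled, and $c$ is a sink of $G[S]$. So $H[S]$ absorbs noise at $c$. By Lemma 3.3.1(c), neither $a$ nor $b$ is a child of $c$ in $H$. The collider therefore occurs in $H$, and the converse follows by symmetry. ∎

### 3.5 TIED VARIABLES

We use the following observation twice.

(∗) Suppose two distributions have the same moments on $\{a,b,u,c\}$ and the same marginal on $\{a,b,u\}$. Suppose both satisfy $X_c\perp X_u\mid X_a,X_b$, and $g=E[X_u\mid X_a,X_b]$ is not affine. Then they have the same marginal on $\{a,b,c\}$.

Indeed, $E[X_cX_u]=E[X_cg]$ under both, and $1,X_a,X_b,g$ span all functions of $(X_a,X_b)$.

**Proof of Theorem 3.2.2:** Let $v$ be tied in $G$, with parents $A$ and nondescendants $T$. The set $S=T\cup\{v\}$ is peeled, so $H[S]$ absorbs $(v,s)$, where $s$ is the type of $v$ in $G$.

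The graphs $G[T]$ and $H[T]$ are Markov equivalent, so they have the same Bayes nets. By Lemmas 3.1.1 and 2.2.1, $A$ has a tie in $H[T]$.

The neighbors of $v$ in $H[S]$ are the members of $A$. Let $B\subseteq A$ consist of those that are children of $v$ in $H$. Every parent in $H[S]$ of a member of $B$ lies in $A\cup\{v\}$, since otherwise $H$ would have an unshielded collider that $G$ lacks. We suppose $B\neq\emptyset$ and derive a contradiction. In the two cases below, edges and types refer to $H$.

*Case 1: some tie for $A$ in $H[T]$ has an anchor in $B$.* Let its anchors be $a,b$, and let $W$ consist of its vertices and $v$. By Lemma 3.3.1(c) the anchors are adjacent; name them so that $a\to b$. By acyclicity $b\in B$, so the parents of $b$ in $H[W]$ are exactly $a$ and $v$. Within $H[W]$, either $a$ is the only parent of $v$, or $v$ is the only parent of $a$.

For any network on $H[W]$, the factors containing $X_v$ therefore involve only $X_a$, $X_b$ and $X_v$. Summing out $X_v$ changes only tables that are left with at most one parent. So the marginal on $W-v$ is a network on $H[W-v]$, and $X_v$ is independent of the other variables given $X_a,X_b$.

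By Lemma 3.1.1, choose a network $Q$ on $H[W]$ with nonzero slopes, such that $E[X_u\mid X_a,X_b]$ is not affine for some $u$ on the tie. Let $Q^t$ be its distribution after noise is added at $v$, with $t<1$ near 1. By Lemma 3.3.1(a,b), some network $\tilde Q$ on $H[W]$ has the moments of $Q^t$. By Theorem 3.1.1, $\tilde Q$ and $Q^t$ agree on $W-v$. By (∗), they agree on $\{a,b,v\}$. Hence $Q^t(X_b=s_b\mid X_a,X_v)$ is a function of $X_a$ times a function of $X_v$.

Write $Q(X_b=s_b\mid X_a,X_v)=\alpha(X_a)\beta(X_v)$ and $r=Q(X_v=s\mid X_a)$. Both $\beta$ and $r$ are nonconstant. Direct calculation gives

$$\frac{Q^t(X_b=s_b\mid X_a,\,X_v=1-s)}{Q^t(X_b=s_b\mid X_a,\,X_v=s)}=\frac{\beta(1-s)}{\beta(s)}+\Big(1-\frac{\beta(1-s)}{\beta(s)}\Big)\frac{(1-t)r}{1-tr}.$$

This ratio depends on $X_a$, a contradiction.

*Case 2: no such tie has an anchor in $B$.* Take any tie, with anchors $a,b$, and take $c\in B$. Then $a$ and $b$ are parents of $v$, and by Lemma 3.3.1(c) they are parents of $c$.

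The vertex $c$ is adjacent to no other vertex $u$ of the tie. We have already excluded $u\to c$. If $c\to u$ and the tie is of kind (ii), there is a directed cycle. If $c\to u$ and the tie is of kind (i), then one of the two subpaths from $u$ to an anchor is a trek. Adding $c\to u$ to it gives a tie anchored at $c$, contrary to the case assumption.

Let $W$ consist of $v$, $c$ and the vertices of the tie. In $H[W]$ the vertices of the tie form an ancestral set, $v$ has parents $a,b$, and $c$ has parents $a,b,v$. By Lemma 3.3.1(b,d), each network $Q$ in some nonempty open set of networks on $H[W]$ has the same moments on $W-v$ as a network $\tilde Q$ on $H[W-v]$. Choose such a $Q$ with nonzero slopes and with $E[X_u\mid X_a,X_b]$ not affine for some $u$ on the tie.

By Theorem 3.1.1, $Q$ and $\tilde Q$ agree on the vertices of the tie. By (∗), they agree on $\{a,b,c\}$. So the $2\times2$ table $Q(X_c=s_c\mid X_a,X_b)$ has rank one. But summing over $X_v$ shows that, up to positive row and column factors, its entries are

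$$1+\gamma\, r_a^{X_a}r_b^{X_b},\qquad \gamma\ne0,\quad r_a=e^{\theta_{av}},\quad r_b=e^{\theta_{bv}}.$$

The determinant is $\gamma(1-r_a)(1-r_b)\neq0$, a contradiction.

*Conclusion.* We have shown that $B=\emptyset$. Thus every parent in $G$ of a tied vertex is also its parent in $H$. Moreover, $v$ is a sink of both $G[S]$ and $H[S]$. If its types differed, Lemma 3.4.2 would contradict Lemma 3.1.1.

It remains to exclude an edge that is $v\to c$ in $G$ and $c\to v$ in $H$. Since unshielded colliders agree, every member of $A$ would be adjacent to $c$, and so would be a parent of $c$ in $G$. For the same reason, no member of $T\setminus A$ would be a parent of $c$ in $G$. The tie for $v$ would then show that $c$ is tied. So $v$ would be a parent of $c$ in $H$, a contradiction. ∎

**Proof of Corollary 3.2.1:** By Theorem 3.2.1, the network on $H$ is a Bayes net on $G$. Its tables at tied vertices are gates of the types prescribed by $G$, by Theorem 3.2.2. All its other tables on $G$ have at most one parent. So it is a network on $G$, and Theorem 3.1.1 applies. ∎

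### 3.6 AGGREGATION

Suppose we observe $L\ge2$ independent vectors, each the sum of $N$ independent units drawn from one network. The number $N$ need not be known. From the sample means $\bar S_v$ and sample covariances $c_{uv}$ of the sums, estimate the unit means and covariances by

$$\hat m_v=1-c_{vv}/\bar S_v,\qquad \hat\sigma_{uv}=\hat m_u\,c_{uv}/\bar S_u\quad(u<v).$$

Call the resulting vector $\hat\mu$. Let $\hat H$ be a gated DAG with the fewest edges among those with $\mathrm{dist}(\hat\mu,M_H)\le L^{-1/4}$. If this is undefined, choose $\hat H$ arbitrarily.

**Theorem 3.6.1:** For every $G$ and almost every $\theta\in\Theta_G$, there is a constant $c=c(G,\theta)$ such that the following holds for all $N\ge1$ and $L\ge2$. With probability at least $1-cL^{-1/2}$, $\hat H$ is Markov equivalent to $G$ and has the correct parents and type at every tied vertex of $G$.

**Proof:** The fourth central moment of a binomial sum is at most $N^2$. So $\bar S_v/N$ and $c_{uv}/N$ estimate the unit means, variances and covariances with mean squared error $O(1/L)$, uniformly in $N$. The vector $\hat\mu$ is a fixed function of these quantities, smooth near their true values, where it equals $\mu_G(\theta)$. By Chebyshev's inequality, $\|\hat\mu-\mu_G(\theta)\|\le L^{-1/4}$ with probability $1-O(L^{-1/2})$, uniformly in $N$.

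On that event $G$ is a candidate, so $d(\hat H)\le d(G)$. By Lemma 3.2.1, there is a $\delta>0$ such that $\mathrm{dist}(\mu_G(\theta),M_H)\ge\delta$ whenever $d(H)\le d(G)$ and $H$ does not overlap $G$. Once $2L^{-1/4}<\delta$, the graph $\hat H$ overlaps $G$, and sections 3.4 and 3.5 apply. Smaller $L$ are covered by increasing $c$. ∎

## 4 COUNTEREXAMPLES

We now show why the results use only two moments, and why their hypotheses are needed.

### 4.1 FAILURE OF HIGHER MOMENTS

Let two strictly positive distributions on $\{0,1\}^n$ have the same means and covariances. By the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, section 22), the point probabilities of their $N$-fold sums are uniformly within $o(N^{-n/2})$ of the same normal density. All but an arbitrarily small part of their mass lies on $O(N^{n/2})$ points. So the total variation distance between the sums tends to zero. No fixed number of aggregated samples distinguishes the two distributions for all $N$.

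### 4.2 FAILURE WITHOUT SPARSITY OR WITHOUT GATES

The bound on the number of edges cannot be dropped. For every complete $K$, the set $M_K$ is open and contains the moments of independent fair coins. So $K$ fits every network near that point.

The restriction to gates cannot be dropped either. Let $H$ have independent sources $a,b$, each a parent of both $x$ and $y$. Let $G$ be $H$ with the extra edge $x\to y$. Code the variables as $\pm1$, and give $H$ the tables

$$E[x\mid a,b]=\alpha_0+\alpha_1a+\alpha_2b+\tfrac12ab,\qquad E[y\mid a,b]=\beta_0+\beta_1a+\beta_2b+\beta_3ab .$$

When $Ea$, $Eb$ and all the $\alpha_i,\beta_i$ vanish, the moments are those of four independent fair coins. To first order near that point,

$$Ex=\alpha_0,\quad E[xa]=\alpha_1+\tfrac12Eb,\quad E[xb]=\alpha_2+\tfrac12Ea,$$

$$Ey=\beta_0,\quad E[ya]=\beta_1,\quad E[yb]=\beta_2,\quad E[xy]=\tfrac12\beta_3 .$$

By the inverse function theorem, these tables realize every nearby moment vector with $\mathrm{Cov}(a,b)=0$. This includes the moments of an open set of noisy-OR networks on $G$, although $H$ has fewer edges.

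### 4.3 FAILURE OF ORIENTATION WITHOUT TIES

If $G$ has no tied vertex, then it overlaps every Markov equivalent gated DAG $H$, whatever the types.

To see this, let $A=\mathrm{pa}(v)$ and let $u$ precede $v$ in a topological order. By Lemma 2.2.1, every Bayes net on $G$ satisfies $\Sigma_{vu}=\Sigma_{vA}\Sigma_{AA}^{-1}\Sigma_{Au}$. These equations recursively express all covariances in terms of the means and the covariances along edges. By Theorem 3.1.1, $M_G$ and $M_H$ are graphs of this one function over open sets. Both sets contain the point given by independent fair coins, so $G$ and $H$ overlap.

## 5 COMMENTS

The warning of Danks and Glymour stands for procedures that apply conditional independence tests to sums as though they were units. For networks of noisy-OR and noisy-AND gates, however, the sums generically retain the Markov equivalence class, at a sampling cost that does not grow with the number of units summed. Where screening off fails in partial correlation, they also reveal the parents and the kind of gate.

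Our results assume independent and identically distributed units, exact sums of a fixed size, and no hidden variables. They do not cover Cheng gates that combine several generative parents with preventive ones. The estimator searches over all gated DAGs, and its constant depends on the parameters, so we claim no computational efficiency.

We have also not classified overlap completely. Corollary 3.2.1 and section 4.3 treat the two extremes. Between them, the gate of an untied variable may affect the covariances of a tied descendant. A graphical criterion for when this identifies the gate remains open.
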